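# Undecidability of Abstract Inductive Invariants with Two Variables per Inequality for a Single Integer Linear Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of an abstract inductive invariant is decidable in abstract domains that have computable best approximations and satisfy the ascending chain condition. Ranzato asked for undecidability results in domains with best approximations. We prove one for a single loop without guards. There is a fixed integer matrix $A$ for which it is undecidable, given an initial vector, whether the loop $\vec x:=A\vec x$ over the integers has an inductive invariant with two variables per inequality proving that its variables stay nonnegative. On our instances the variables do stay nonnegative, and three variables per inequality suffice to prove it. The result covers weighted hexagons, which have best approximations, and the TVPI domain. We also construct a well-quasiordered domain with computable best approximations in which the problem is undecidable, both for single affine integer loops and for unguarded affine programs with three integer variables. Thus neither the ascending chain condition in forward synthesis nor disjunctivity in co-inductive synthesis can simply be dropped.

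## 1 Introduction

Most automatic proofs of safety exhibit an inductive invariant: a set of states that contains the initial states, is preserved by transitions, and entails the property to be proved. A static analyzer looks for this set in an abstract domain [2]. The question whether the domain contains such a set is known as the *Monniaux problem* [3].

Monniaux proved the problem undecidable for convex polyhedra, first with a quadratic guard [7] and recently with linear guards only [8]. Shoham [13] proved undecidability for quantifier-free linear integer arithmetic. Fijalkow et al. [3] proved it for finite unions of real polyhedra and two unguarded linear transitions. They also showed that the problem is decidable for a single linear loop, closed invariants and a point target. All these undecidability results use guards or at least two transitions, and none of these domains has best approximations.

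Ranzato [10] studied domains that do have best approximations, that is, domains given by a Galois insertion. He obtained a forward synthesis algorithm under the ascending chain condition (ACC) [10, Corollary 3.5]. Generalizing Padon et al. [9], he also obtained a co-inductive algorithm for well-quasiordered domains that are closed under unions [10, Section 5]. As future work, he proposed to look for undecidability in domains with best approximations, for transfer functions that are not fixpoint complete [10, Section 6]. This last condition excludes examples such as the full powerset, where one merely restates the undecidability of safety.

**Main Contributions.** We give such undecidability results for programs with integer variables.

Our main result (Theorem 4.5) concerns one fixed loop $\vec x:=A\vec x$, with no guard, branch or nondeterminism. Only its initial vector varies. The Monniaux problem for this loop is undecidable in every domain that contains the rational weighted hexagons [4] and whose elements are conjunctions of non-strict linear inequalities with two variables each. This includes the weighted hexagons with real weights, which have best approximations, and the TVPI domain [14]. Every instance of the reduction is safe, so the undecidability is caused entirely by the abstraction.

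We then show that the hypotheses of the two algorithms of [10] cannot simply be removed. We construct a domain that meets all the hypotheses of the forward algorithm except ACC, and that is well-quasiordered but not closed under unions. Its Monniaux problem is undecidable for single affine loops (Theorem 5.2) and for unguarded affine programs with three variables (Theorem 5.3).

The reduction computes with the *coefficients* of the invariant. A constraint $x\le ay$ stores the number $a$. The best abstraction of an affine map can add and multiply such numbers, and integrality lets it round them. These operations are all monotonic, and Section 3 encodes Diophantine equations with them. Section 4 performs all the operations in one loop. There, a clock that two-variable constraints cannot read erases all unwanted relations between variables.

## 2 Background

### 2.1 Abstract Domains

A *domain* $\mathcal A$ provides a family of subsets of $\mathbb Z^n$ for each $n$. It has *best approximations* when these families are closed under arbitrary intersections, which is Assumption 3.1 of [10]. In this case, $\alpha(X)$ denotes the least element of $\mathcal A$ containing $X$. The best correct approximation (bca) of a transfer function $f$ is $\alpha\circ f$.

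We call such a domain *effective* when its elements are given by a recursive set of Presburger formulae and $\alpha(X)$ is computable from a Presburger formula for $X$. Its order is then decidable, and its binary lubs and the bca's of affine maps are computable.

A domain is *well-quasiordered* (wqo) when, for each $n$, every infinite sequence of its elements has indices $i<j$ with $I_i\subseteq I_j$.

### 2.2 Programs and Inductive Invariants

An *unguarded affine program* is a finite control flow graph whose edges carry parallel assignments $\vec x:=A\vec x+\vec b$ with integer coefficients. An *affine loop* has one node and one edge, and it is *linear* when $\vec b=0$.

An *inductive invariant* in $\mathcal A$ assigns an element of $\mathcal A$ to each node, contains the initial states, and is preserved by all edges. It is *safe* when it entails the given safety property. In all our reductions this property is $\vec x\in\mathbb N^n$ at every node.

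### 2.3 Two Variables per Inequality

The elements of the following domains are the sets of integer solutions of the indicated constraints.

- $\mathrm{Pair}$: arbitrary families of inequalities $ax_i+bx_j\le c$ with real $a,b,c$.
- $\mathrm{TVPI}$: finite families of such inequalities with rational coefficients [14].
- $\mathrm{WHex}$: arbitrary families of inequalities $x_i\le ax_j$ and $\pm x_i\le c$ with real $a\geq 0$ and $c$. These are the weighted hexagons [4].
- $\mathrm{WHex}_{\mathbb Q}$: finite families of the latter inequalities with rational coefficients.

All four lie between $\mathrm{WHex}_{\mathbb Q}$ and $\mathrm{Pair}$. Both $\mathrm{WHex}$ and $\mathrm{Pair}$ have best approximations.

Let $I\in\mathrm{Pair}$ and $n\geq 2$. The *hull* of two distinct variables is the closed convex hull of the projection of $I$ on them. A two-variable inequality that is valid on $I$ is valid on the corresponding hull. Therefore:

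$$\text{an integer vector belongs to } I \text{ iff each pair of its coordinates belongs to its hull.}\tag{1}$$

### 2.4 Convex and Diophantine Sets

Let $K$ be a nonempty closed convex set. Its *recession cone* $C$ is a closed convex cone with $K+C\subseteq K$. It contains every limit of a sequence $\xi_t/\lambda_t$ with $\xi_t\in K$ and $\lambda_t\to+\infty$ [12, Section 8]. In particular, $C\subseteq K$ when $0\in K$.

We fix a $\Sigma^0_1$-complete set $H\subseteq\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [6], there is an integer polynomial $U$ such that

$$k\in H\iff\exists\zeta_1,\dots,\zeta_m\in\mathbb N.\ U(k,\zeta_1,\dots,\zeta_m)=0 .$$

## 3 Monotone Circuits

We consider acyclic circuits over $[0,\infty)$ with one input $\iota$, one output, and the following nondecreasing gates.

| Gate | Operation |
|---|---|
| constant | a rational $c\ge1$ |
| scaling | $ca$, for a rational $c>0$ |
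| sum | $a+b$ |
| product | $a\otimes b\triangleq a(1+b)$ |
| root | $\rho(a)\triangleq\sqrt{1+a}-1$ |
| next | $\mathrm{next}(a)\triangleq\lfloor a\rfloor+1$ |

The two arguments of a sum or product must be distinct nodes. This can always be arranged by inserting a scaling by $1$.

We *close* a circuit by turning $\iota$ into a next gate whose argument is the output. A *solution* of a closed circuit assigns $s_v\in[0,\infty]$ to each gate $v$ so that $s_v$ is at least the result of the operation of $v$, for all finite nonnegative arguments bounded by the values of the argument gates. For example, a sum $v$ of $u$ and $u'$ requires $s_v\ge a+b$ for all finite $a\le s_u$ and $b\le s_{u'}$.

We will take finite solutions from the grid

$$G\triangleq\{i+j/2^i\mid i,j\in\mathbb N,\ i\ge1,\ j<2^i\}.$$

**Lemma 3.1.** *There is a computable sequence of closed circuits $\mathcal C_k$, differing only in the values of their constant gates, such that:*

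(a) *If $k\in H$, then $\mathcal C_k$ has a solution in which constant gates have their own values and all other gates have values in $G$.*

(b) *If $k\notin H$, then every solution of $\mathcal C_k$ has $s_\iota=\infty$.*

(c) *Constant gates occur only as second arguments of products, and some root gate $\vartheta$ has argument $\iota$.*

The proof adapts two classical ideas. Tuples are decoded through the excess over a square, as in R. M. Robinson [11]. Subtraction is avoided by carrying each value together with its complement, as in Berkowitz's monotone circuits for slice functions (see [15]).

*Proof.* We describe the circuit before closing, on an integer input $N\ge1$. Let $M\triangleq N+3$.

*Decoding.* For $0\le i\le m+1$, let $\Theta_i\triangleq(N+1)^{1/2^i}$ and $\theta_i\triangleq\Theta_i-1$. Then $\theta_0=N$ and $\theta_i=\rho(\theta_{i-1})$. We let $\vartheta$ be the gate computing $\theta_1$. Since $\theta_{j-1}-\theta_j=\theta_j\otimes\theta_j$, the circuit can also compute

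$$N-\theta_i=\textstyle\sum_{j=1}^i\theta_j\otimes\theta_j .$$

Define $X_0\triangleq1$, $Y_0\triangleq1+\mathrm{next}(N)$ and, for $1\le i\le m+1$,

$$X_i\triangleq1+\mathrm{next}(\theta_i),\qquad Y_i\triangleq1+\mathrm{next}(N-\theta_i).$$

For all $i$ we have $Y_i\ge M-X_i\ge0$. If $N+1$ is not a square, then no $\theta_i$ with $i\ge1$ is an integer, so that $Y_i=M-X_i$ for all $i$.

The input $N$ encodes the natural numbers

$$\zeta_i\triangleq\lfloor\Theta_i\rfloor-\lfloor\Theta_{i+1}\rfloor^2=(X_i-1)-(X_{i+1}-1)^2\qquad(1\le i\le m).$$

We view $Q_k\triangleq2U(k,\zeta_1,\dots,\zeta_m)^2-1$ as a polynomial in $X_1,\dots,X_{m+1}$.

*Removing negative coefficients.* Choose $D=2^\ell\ge2$, independent of $k$, so that $E\triangleq D-1$ bounds the degree of $Q_k$. Let $\widehat Q_k$ be the homogenization of $Q_k$ to degree $E$ with the variable $X_0$. Choose a rational $\varepsilon>0$ such that all coefficients of $\varepsilon\widehat Q_k$ lie in $[-1,1]$. Then every monomial of degree $E$ has coefficient at least $2$ in

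$$B_k\triangleq3\Big(\sum_{i=0}^{m+1}(X_i+Y_i)\Big)^E+\varepsilon\widehat Q_k .$$

With $\kappa\triangleq3(m+2)^E$, the circuit computes

$$W\triangleq\frac{NB_k}{\kappa}+\sum_{j=0}^{E-1}3^{E-j}NM^j$$

and outputs

$$F(N)\triangleq3\rho^{\ell}(W/3^D)=(3^D+W)^{1/D}-3 .$$

To see that the available gates suffice, expand $B_k$ into monomials. Up to a scaling, each term of $W$ is $N$ times factors of the form $1+b$. Here $b$ is one of the next gates above, the gate $\mathrm{next}(\mathrm{next}(N))=M-1$, or a constant $c-1\ge1$, where $c$ is a coefficient of $B_k$. Each term is thus an iterated product. Only the constants depend on $k$, and (c) holds.

Since $B_k$ has positive coefficients, replacing each $Y_i$ by $M-X_i$ gives $B_k\ge\kappa M^E+\varepsilon Q_k$. Moreover, $N\sum_{j=0}^E3^{E-j}M^j=M^D-3^D$. Hence

$$(F(N)+3)^D\ \ge\ (N+3)^D+\frac{\varepsilon N}{\kappa}\,Q_k,\tag{2}$$

with equality when $N+1$ is not a square.

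(b) If $k\notin H$, then $Q_k\ge1$, so that $F(N)>N$ for every integer $N\ge1$. Any solution has $s_\iota\ge\mathrm{next}(0)=1$. If $s_\iota\ge N$, then by induction along the circuit each $s_v$ is at least the value of $v$ on input $N$. Thus $s_\iota\ge\mathrm{next}(F(N))\ge N+1$. It follows that $s_\iota=\infty$.

(a) Let $U(k,\vec\zeta)=0$. For a large integer $N_{m+1}$, put $N_i\triangleq N_{i+1}^2+\zeta_i$ for $i=m,\dots,1$, and $N\triangleq N_1^2$. Then $N+1$ is not a square. Using $\lfloor\sqrt a\rfloor=\lfloor\sqrt{\lfloor a\rfloor}\rfloor$, we get $\lfloor\Theta_i\rfloor=N_i$ for $1\le i\le m+1$. We thus have arbitrarily large inputs $N$ with $Q_k=-1$ and equality in (2). For these inputs, the mean value theorem gives

$$N-F(N)\ge\frac{\varepsilon N}{\kappa D(N+3)^{D-1}} .\tag{3}$$

Now evaluate the circuit on such an $N$, rounding the result of every nonconstant gate up to $G$. Call a quantity *negligible* if it is $O(N^{-c})$ for every $c$. We claim that each rounded value exceeds the exact value by a negligible amount.

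By induction along the circuit, there are $\eta,\eta'>0$ such that, for large $N$, the exact values of all nonconstant gates lie in $[N^\eta,N^{\eta'}]$. Each rounding therefore adds at most $2^{1-N^\eta}$, which is negligible. Scalings, sums, products and roots preserve negligible errors.

It remains to consider next gates. Their exact arguments are integers, or integers plus or minus some $\Theta_i$ with $i\ge1$. If $j$ is the integer nearest to $\Theta_i$, then

$$1\le|N+1-j^{2^i}|\le2^i(\Theta_i+1)^{2^i}\,|\Theta_i-j| .$$

So each such argument lies at least $N^{-O(1)}$ below the next larger integer. For large $N$, a negligible increase does not change the result. This proves the claim.

By (3), the rounded output is less than $N$ for large $N$. Hence the rounded values, together with $s_\iota=N$, form a solution. ∎

**Remark 3.2.** Replace each product whose second argument is a constant $c$ by a scaling by $1+c$, and delete the constant gates. The resulting circuits $\mathcal C'_k$ have the same number of gates for all $k$, and they still satisfy (a)–(c).

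## 4 Abstract Inductive Invariants of Linear Loops

We represent the value of a gate by the slope of a constraint. Throughout, $\bar a\triangleq a/(1+a)$, so that $x\le ay$ is equivalent to $x\le\bar a(x+y)$.

**Example 4.1.** Consider the integer points with $0\le x\le\frac52y$ and $y\ge1$. After $x:=x+1$, the best constraint $x\le ay$ has $a=3=\mathrm{next}(\frac52)$. Over the reals it would have $a=\frac72$. For multiplication, the constraints $0\le p\le ar$ and $0\le q\le\bar br$ imply $p\le a(1+b)(r-q)$, and this slope cannot be improved. ∎

### 4.1 The Loop

Let $\mathcal C$ be $\mathcal C_k$ or $\mathcal C_k'$. The *data variables* are:

- a numerator $x_v$ with denominator $y_v$, for each gate $v$;
- two numerators $p_v,q_v$ with common denominator $r_v$, for each sum, product or root gate $v$;
- one further variable $z$.

We number them $1,\dots,L$ and collect them in a vector $\mathbf x$. Let $e$ be an additional variable.

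The table below defines an affine map $\Phi(\mathbf x,e)$. Here $u$ and $u'$ are the first and second arguments of $v$, with the convention that $u'\triangleq v$ for a root. Rationals are written $c=c_1/c_2$ with positive integers $c_1,c_2$.

| Gate $v$ | New $(p_v,q_v,r_v)$ | New $(x_v,y_v)$ |
|---|---|---|
| constant | | $(x_v+c_1,\ y_v+c_2)$ |
| scaling | | $(c_1x_u,\ c_2y_u)$ |
| next | | $(x_v+x_u+e,\ y_v+y_u)$ |
| sum | $(x_u,\ x_{u'},\ y_u+y_{u'})$ | $(p_v+q_v,\ r_v)$ |
| product | $(x_u,\ x_{u'},\ y_u+y_{u'}+x_{u'})$ | $(p_v,\ r_v-q_v)$ |
| root | $(x_u,\ x_{u'},\ y_u+y_{u'}+x_u+x_{u'})$ | $(p_v,\ 2r_v-p_v-q_v)$ |

The new value of $z$ is $r_\vartheta-p_\vartheta-e$.

Suppose that $u$ and $u'$ have slopes $a$ and $b$. The last three rows are designed to give $p_v$ and $q_v$ the slopes $a^*$ and $b^*$, and then to give $x_v$ the slope $g(a,b)$, where:

$$\begin{array}{lccc}
&a^*&b^*&g(a,b)\\ \hline
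\text{sum}&a&b&a+b\\
\text{product}&a&\bar b&a(1+b)\\
\text{root}&\bar a&\bar b&a(1+b)/(2+a+b)
\end{array}\tag{4}$$

In each case, $g(a,b)$ is the new ratio $x_v/y_v$ obtained from $(p_v,q_v,r_v)=(a^*,b^*,1)$. For a root,

$$g(a,b)\le b\iff a\le2b+b^2\iff\rho(a)\le b.\tag{5}$$

Let $\delta_i$ be the $i$-th unit vector, and let $\mathbf d$ be the sum of $\delta_j$ over all denominators $j$. Define $\nu_i\triangleq\delta_i+2\delta_j$ if $i$ is a numerator with denominator $j$, and $\nu_i\triangleq\delta_i$ if $i$ is not a numerator. Let $\Lambda$ be the linear part of $\Phi$ in $\mathbf x$, and put $R\triangleq\|\Lambda\|_\infty+4$, using the maximum absolute row sum.

We add *clock variables* $h,w_0,\dots,w_L$. The loop is the parallel assignment

$$\begin{aligned}
\mathbf x&:=\Phi(\mathbf x,e)+(1-e)\,\mathbf d+\textstyle\sum_{i=1}^L(w_i-h)\,\nu_i,\\
e&:=1,\qquad h:=Rh,\\
w_{(i+1)\bmod(L+1)}&:=Rh+2(w_i-h)\qquad(0\le i\le L).
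\end{aligned}\tag{6}$$

Initially $\mathbf x=0$, $e=0$, $w_0=2$ and $h=w_1=\dots=w_L=1$.

At time $t$ we have $h=R^t$. The difference $w_i-h$ equals $2^t$ when $t\equiv i\pmod{L+1}$, and $0$ otherwise. The clock thus adds ever larger multiples of each $\nu_i$ in turn, and it adds nothing when $t\equiv0$. The clock variables themselves grow faster than the data:

$$\mathbf x(t)=O((R-1)^t)=o(R^t).\tag{7}$$

### 4.2 From Solutions to Invariants

The *basic constraints* state that all variables are nonnegative, that $e\le1$, that $h\le w_i$ for all $i$, and that $e\le y$ for every denominator $y$. Let $I_0$ be defined by the basic constraints together with

$$q_v+e\le r_v\ \text{ for products and roots},\qquad p_v+e\le r_v\ \text{ for roots}.$$

**Lemma 4.2.** *$I_0$ is a safe inductive invariant of (6).*

*Proof.* The initial state is in $I_0$, and the constraints on the clock and $0\le e\le1$ are preserved. Call *critical* the linear forms in $\mathbf x$ that $I_0$ requires to be at least $e$. These are the denominators and the indicated differences $r_v-q_v$ and $r_v-p_v$.

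By inspection of the table, on $I_0$ we have $\Phi(\mathbf x,e)\ge0$, and every critical form is at least $e$ on $\Phi(\mathbf x,e)$. Adding $(1-e)\mathbf d$ raises each critical form to at least $1$, which is the new value of $e$. Adding nonnegative multiples of the $\nu_i$ decreases no variable and no critical form. ∎

**Lemma 4.3.** *Let $s$ be a solution of $\mathcal C$ with values in $[1,\infty)$. Let $I_s$ be defined by the basic constraints and the slope constraints*

$$x_v\le s_vy_v,\qquad p_v\le a^*r_v,\qquad q_v\le b^*r_v,$$

*where $a^*,b^*$ are given by (4) for $a=s_u$ and $b=s_{u'}$. Then $I_s$ is a safe inductive invariant of (6).*

*Proof.* The initial state is in $I_s$. We first check that $I_s\subseteq I_0$. For a product or root we have $b^*<1$. If $e=0$, then $q_v\le r_v$. If $e=1$, then $r_v\ge1$, so that $q_v<r_v$ and, by integrality, $q_v+1\le r_v$. The same argument applies to $p_v$ for roots.

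By Lemma 4.2, it remains to show that the slope constraints are preserved. They define a convex cone. This cone contains $\mathbf d$ and, since all slopes are at least $\frac12$, every $\nu_i$. It is therefore enough to check that it contains $\Phi(\mathbf x,e)$.

For constants and scalings this is immediate.

For a next gate it suffices to show that $x_u+e\le\mathrm{next}(s_u)\,y_u$. This is clear when $e=0$. When $e=1$ we have $y_u\ge1$, so that $x_u\le s_uy_u<\mathrm{next}(s_u)\,y_u$, and integrality concludes.

For a sum, product or root, the new $(p_v,q_v,r_v)$ satisfies its constraints by the equivalence of $x\le ay$ and $x\le\bar a(x+y)$. The new $x_v$ is nondecreasing in $p_v,q_v$, and the new $y_v$ is nonincreasing in them. Hence the new values satisfy $x_v\le g(s_u,s_{u'})\,y_v$. Finally, $g(s_u,s_{u'})\le s_v$ because $s$ is a solution, using (5) for roots. ∎

### 4.3 From Invariants to Solutions

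**Lemma 4.4.** *If $k\notin H$, then every inductive invariant $I\in\mathrm{Pair}$ of (6) contains a state with $z=-1$.*

*Proof.* Let $J$ be the set of data vectors of the states of $I$ with $e=1$. Let $\mathbf w(t)$ be the vector of all clock variables at time $t$, and let $\beta\triangleq\mathbf x(1)\in J$. We have $\beta\geq 0$. Apart from the variables of constant gates, the denominators of $\beta$ are $1$ and its other coordinates are $0$.

For distinct data variables $i,j$, let $K_{ij}$ be their hull and $C_{ij}$ its recession cone. The initial state gives $0\in K_{ij}$, so that $C_{ij}\subseteq K_{ij}$.

*Step 1: if $\mathbf x\in J$, then $(\mathbf x,1,\mathbf w(t))\in I$ for all large $t$.*

We apply (1). Pairs of coordinates within $(\mathbf x,1)$ are witnessed by $\mathbf x\in J$. Pairs within $(1,\mathbf w(t))$ are witnessed by the state at time $t\geq 1$. For a clock variable paired with a data variable, (7) shows that $(1,0)$ is a recession direction of their hull. The clock coordinate of the state witnessing $\mathbf x\in J$ can therefore be raised to its value at any sufficiently late time. This proves Step 1.

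Applying (6) to these states, we obtain for every $\mathbf x\in J$ and every $i$:

$$\Phi(\mathbf x,1)\in J,\qquad\Phi(\mathbf x,1)+2^t\nu_i\in J\ \text{ for infinitely many }t.\tag{8}$$

*Step 2: if $\mathbf x\ge\beta$ is an integer vector whose pairs of coordinates lie in the sets $K_{ij}$, then $\mathbf x\in J$.*

By (8), for each $i$ there is $\mathbf x^{(i)}\in J$ whose $i$-th coordinate is at least that of $\mathbf x$. By Step 1, for large $t$ the set $I$ contains $(\beta,1,\mathbf w(t))$ and all the states $(\mathbf x^{(i)},1,\mathbf w(t))$. By convexity, the $i$-th coordinate of $\mathbf x$, paired with any coordinate of $(1,\mathbf w(t))$, lies in the corresponding hull. Now apply (1).

*Step 3: the slopes of $I$.*

By (8), the projection of every $\nu_l$ lies in $C_{ij}$. Consequently:

$$C_{ij}\supseteq[0,\infty)^2\quad\text{unless one of }i,j\text{ is the denominator of the other.}\tag{9}$$

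For a numerator $i$ with denominator $j$, the cone $C_{ij}$ contains $(0,1)$. Define

$$\sigma(i)\triangleq\sup\{a\mid(a,1)\in C_{ij}\}\in[0,\infty].$$

Since $C_{ij}$ is closed and convex, it contains $(a,1)$ for every finite $a\in[0,\sigma(i)]$.

Call a real vector $\xi\ge0$ *admissible* if each numerator $i$ and its denominator form either the pair $(0,0)$ or a pair $(a,1)$ with $a\le\sigma(i)$. For such a $\xi$ and $t\in\mathbb N$, all pairs of $\lfloor t\xi\rfloor$ lie in the cones $C_{ij}$. Hence $\beta+\lfloor t\xi\rfloor\in J$ by Step 2, and $\Phi(\beta+\lfloor t\xi\rfloor,1)\in J$ by (8). Dividing by $t$ and passing to the limit gives:

$$\text{if }\xi\text{ is admissible, then all pairs of }\Lambda\xi\text{ lie in the cones }C_{ij}.\tag{10}$$

*Step 4: the values $s_v\triangleq\sigma(x_v)$ form a solution of $\mathcal C$.*

Fix a gate $v$ and, where applicable, finite $a\in[0,s_u]$ and $b\in[0,s_{u'}]$. When we apply (10), all unspecified coordinates of $\xi$ are $0$.

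*Constant.* Iterating $\Phi(\cdot,1)$ from $\beta$ stays in $J$ and adds $(c_1,c_2)$ to $(x_v,y_v)$ at each step. Thus $s_v\ge c$.

*Scaling.* Applying (10) with $(x_u,y_u)=(a,1)$ gives $s_v\ge ca$.

*Sum, product, root.* Applying (10) with $(x_u,y_u)=(a,1)$, and then with $(x_{u'},y_{u'})=(b,1)$, gives

$$\sigma(p_v)\ge a^*,\qquad\sigma(q_v)\ge b^*.\tag{11}$$

Hence $(p_v,q_v,r_v)=(a^*,b^*,1)$ is admissible, and (10) gives $s_v\ge g(a,b)$. This settles sums and products. For a root, either $s_v=\infty$, or we may take $b=s_v$ and obtain $s_v\ge\rho(a)$ from (5).

*Next.* Let $f\triangleq\lfloor a\rfloor$. We show by induction on $t\in\mathbb N$ that $(t(f+1),\,t+1)$ lies in the hull of $(x_v,y_v)$. For $t=0$ this is witnessed by $\beta$. For the inductive step, let $\mathbf x$ agree with $\beta$ except that

$$(x_u,y_u)=(f,1),\qquad(x_v,y_v)=(t(f+1),\,t+1).$$

Neither $u$ nor $v$ is a constant gate, so $\mathbf x\ge\beta$. The first displayed pair lies in its hull because $f\le s_u$, and the second by the inductive hypothesis. The other numerator–denominator pairs are those of $\beta$, and all remaining pairs are covered by (9). Thus $\mathbf x\in J$ by Step 2. In $\Phi(\mathbf x,1)\in J$ we have $(x_v,y_v)=((t+1)(f+1),\,t+2)$, which completes the induction. Letting $t\to\infty$ gives $s_v\ge f+1$.

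*Step 5: the unsafe state.*

By Lemma 3.1 (b), $s_\iota=\infty$. Since $\vartheta$ is a root gate with argument $\iota$, (11) gives $\sigma(p_\vartheta)\ge\bar a$ for every finite $a\geq 0$. Thus $\sigma(p_\vartheta)\ge1$, and $(1,1)$ lies in the hull of $(p_\vartheta,r_\vartheta)$.

Let $\mathbf x$ be $\beta$ with $p_\vartheta$ changed to $1$. By (9) and Step 2, $\mathbf x\in J$. Then $\Phi(\mathbf x,1)\in J$ has $z=1-1-1=-1$. ∎

### 4.4 Undecidability

**Theorem 4.5 (Undecidability for a Fixed Linear Loop).** *There are $n\in\mathbb N$, a matrix $A\in\mathbb Z^{n\times n}$ and a computable sequence of vectors $\vec c_k\in\mathbb N^n$ such that the following holds for the integer loop $\vec x:=A\vec x$, with initial state $\vec c_k$ and safety property $\mathbb N^n$.*

(a) *For every $k$, there is a safe inductive invariant defined by finitely many linear inequalities with at most three variables each.*

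(b) *If $k\in H$, there is a safe inductive invariant in $\mathrm{WHex}_{\mathbb Q}$.*

(c) *If $k\notin H$, there is no safe inductive invariant in $\mathrm{Pair}$.*

*Hence the Monniaux problem for this loop is undecidable in every domain $\mathcal A$ with $\mathrm{WHex}_{\mathbb Q}\subseteq\mathcal A\subseteq\mathrm{Pair}$. It is $\Sigma^0_1$-complete for $\mathrm{WHex}_{\mathbb Q}$ and for $\mathrm{TVPI}$.*

*Proof.* For the affine loop (6) built from $\mathcal C_k$, points (a)–(c) follow from Lemmas 3.1 and 4.2–4.4. This loop depends on $k$ only through the additive constants $c_1,c_2$ of its constant gates.

Replace each additive constant, including $1$, by a fresh variable that is initialized to that constant and never modified. The resulting loop is linear, and its matrix does not depend on $k$. Points (a) and (b) transfer to it by adding interval constraints that fix the fresh variables. For (c), substituting the values of the fresh variables into a safe inductive invariant in $\mathrm{Pair}$ would give one for (6).

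For membership in $\Sigma^0_1$, enumerate the candidate invariants and check each one in Presburger arithmetic. ∎

Integrality is essential for weighted hexagons. They need only a bounded number of constraints for each $n$. For real-valued variables, the existence of an invariant is therefore decidable in the theory of real closed fields [7, Remark 1].

**Relationship with Completeness.** Let $\mathcal A$ be $\mathrm{WHex}$ or $\mathrm{Pair}$. By (a), the best abstraction of the reachable states is contained in $\mathbb N^n$ for every $k$. By (b), (c) and [10, Lemma 3.2], the least fixpoint of the bca is contained in $\mathbb N^n$ exactly when $k\in H$. Every negative instance is thus a failure of fixpoint completeness, as envisaged in [10, Section 6].

## 5 Chain Conditions and Decidability

The domains $\mathrm{WHex}$ and $\mathrm{Pair}$ are uncountable, so Theorem 4.5 does not yet isolate the role of ACC. We now give an effective domain, for which the grid $G$ was chosen.

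### 5.1 A Well-Quasiordered Domain

The set $S\triangleq\{\bar a\mid a\in G\}\cup G$ is well-ordered. It consists of a sequence increasing from $\frac12$ towards $1$, followed by a sequence increasing from $1$ to infinity.

The domain $\mathrm{Ratio}$ consists of $\mathbb Z^n$ and of the subsets of $\mathbb N^n$ defined by constraints $x_i\le sx_j$. Here $s\in S$, $1\le i\le n$ and $0\le j\le n$, with $x_0\triangleq1$.

**Lemma 5.1.** *$\mathrm{Ratio}$ is contained in $\mathrm{WHex}_{\mathbb Q}$, has best approximations, is wqo, and is effective.*

*Proof.* For each pair $(i,j)$ only the least coefficient matters. An element other than $\mathbb Z^n$ is thus given by a finite matrix over $S\cup\{\infty\}$, where $\infty$ stands for no constraint. Intersections correspond to entrywise minima, which exist. The map from matrices to sets is monotonic, and a finite product of well-orders is wqo. Hence $\mathrm{Ratio}$ is wqo.

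Let $X$ be Presburger definable. If $X\not\subseteq\mathbb N^n$, then $\alpha(X)=\mathbb Z^n$. Otherwise, $X$ is effectively a finite union of sets $\vec b+\mathbb N\vec p_1+\dots+\mathbb N\vec p_l$ with vectors in $\mathbb N^n$ [5]. The constraint $x_i\le sx_j$ holds on $X$ iff it holds on all the bases, with $x_0=1$, and on all the periods, with $x_0=0$. The valid coefficients $s\ge0$ therefore form either the empty set or an interval $[s_0,\infty)$ with a computable rational $s_0$. The least element of $S$ in such an interval is computable. ∎

**Theorem 5.2 (Undecidability in an Effective Wqo Domain).** *For some fixed $n$, the Monniaux problem in $\mathrm{Ratio}$ is $\Sigma^0_1$-complete for affine loops on $\mathbb Z^n$ with one initial state and safety property $\mathbb N^n$.*

*Proof.* Build (6) from the circuit $\mathcal C'_k$ of Remark 3.2. If $k\in H$, there is a solution $s$ with all values in $G$. All coefficients of $I_s$ then lie in $S$, so that $I_s\in\mathrm{Ratio}$. If $k\notin H$, Lemma 4.4 applies. Membership in $\Sigma^0_1$ follows by enumeration. ∎

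Unlike in Theorem 4.5, the matrix of the loop is here part of the input.

The domain $\mathrm{Ratio}$ meets every hypothesis of [10, Corollary 3.5] except ACC. Being wqo, it also satisfies assumption (A$_1$) of [10, Section 5], which asks that states be well-quasiordered by inclusion of their best abstractions. It fails assumption (A$_2$), which is closure under unions. By Theorem 5.2, no algorithm works in general once ACC or (A$_2$), respectively, is removed.

### 5.2 Three Variables

If several control nodes are allowed, joins can replace the clock, and the dimension drops to three.

**Theorem 5.3 (Undecidability with Three Variables).** *In every domain $\mathcal A$ with $\mathrm{Ratio}\subseteq\mathcal A\subseteq\mathrm{Pair}$, the Monniaux problem is undecidable for unguarded affine programs with three integer variables.*

*Proof.* The variables are $(p,q,r)$, and $(0,0,0)$ is an initial state at every node. Each gate $v$ of $\mathcal C'_k$ is a node with two self-loops, which assign $(2p,0,2r)$ and $(0,0,1)$. A scaling has an edge $u\to v$ assigning $(c_1p,0,c_2r)$. Every other gate has an auxiliary node $v^\circ$ and the three edges below, where $u'\triangleq v$ for roots and $u'\triangleq u$ for next gates.

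| Gate $v$ | $u\to v^\circ$ | $u'\to v^\circ$ | $v^\circ\to v$ |
|---|---|---|---|
| sum | $(p,0,r)$ | $(0,p,r)$ | $(p+q,0,r)$ |
| product | $(p,0,r)$ | $(0,p,p+r)$ | $(p,0,r-q)$ |
| root | $(p,0,p+r)$ | $(0,p,p+r)$ | $(p,0,2r-p-q)$ |
| next | $(p,0,r)$ | $(0,1,1)$ | $(p+q,0,r)$ |

Finally, two edges from $\iota$ to a node *test* assign $(p,0,p+r)$ and $(0,1,1)$. An edge from *test* to a node *end* assigns $(r-p-q,0,0)$.

Let $k\in H$, and let $s$ be a solution with values in $G$. We take the following subsets of $\mathbb N^3$:

- at $v$: $p\le s_vr$;
- at $v^\circ$, for a sum, product or root: $p\le a^*r$ and $q\le b^*r$, as in Lemma 4.3;
- at $v^\circ$, for a next gate: $p\le s_ur$, $q\le r$ and $q\le1$;
- at *test*: $p\le\bar s_\iota r$, $q\le r$ and $q\le1$;
- at *end*: all of $\mathbb N^3$.

These sets belong to $\mathrm{Ratio}$. They form an inductive invariant by the calculations of Lemma 4.3, with $q$ in the role of $e$ at next gates and at *test*.

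Let $k\notin H$, and consider an inductive invariant in $\mathrm{Pair}$. Every edge entering a gate node sets $q$ to $0$, so we may assume that the invariant entails $q=0$ there. Owing to the self-loops, the hull of $(p,r)$ at $v$ equals its recession cone and contains $(0,1)$. Let $s_v$ be the supremum of the $a$ such that this hull contains $(a,1)$. By (1), the invariant at $v$ contains $(\lfloor ta\rfloor,0,t)$ for all $t\in\mathbb N$ and all finite $a\in[0,s_v]$.

We show that $s$ is a solution. For scalings this is immediate. For the other gates, fix finite $a\in[0,s_u]$ and $b\in[0,s_{u'}]$.

For a sum, product or root, the projections of $(a^*,0,1)$, $(0,b^*,1)$ and $(0,0,1)$ are recession directions of the three hulls at $v^\circ$. These hulls contain the origin. By (1), the invariant at $v^\circ$ thus contains $(\lfloor ta^*\rfloor,\lfloor tb^*\rfloor,t)$ for all $t\in\mathbb N$. Hence $s_v\ge g(a,b)$, and for roots we conclude by (5) as before.

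For a next gate, the invariant at $v^\circ$ contains $(\lfloor a\rfloor,0,1)$ and $(0,1,1)$. Moreover, $(\lfloor a\rfloor,0)$ is a recession direction of its hull of $(p,q)$. By (1), it contains $(\lfloor a\rfloor,1,1)$, so that $s_v\ge\lfloor a\rfloor+1$.

Therefore $s_\iota=\infty$. At *test*, the hull of $(p,r)$ then contains $(\bar a,1)$ for all $a\ge0$, and hence it contains $(1,1)$. The argument for next gates now puts $(1,1,1)$ in the invariant at *test*. Thus $(-1,0,0)$ is in the invariant at *end*. ∎

### 5.3 What Can Replace ACC?

Both ACC and closure under unions imply closure under unions of ascending sequences. This weaker property is enough for decidability, by the standard argument with two semi-algorithms (compare [1]).

**Proposition 5.4.** *Let $\mathcal A$ be an effective domain that is closed under unions of ascending sequences. Its Monniaux problem is decidable for programs whose transitions, initial states and safety properties are Presburger definable.*

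*Proof.* Positive instances are recognized by enumerating candidate invariants.

For negative instances, let $\Sigma_0$ be the set of initial states and $\mathrm{post}$ the successor transformer. Compute, nodewise, $J_0\triangleq\alpha(\Sigma_0)$ and $J_{t+1}\triangleq\alpha(J_t\cup\mathrm{post}(J_t))$. The union of the $J_t$ belongs to $\mathcal A$, is inductive, and is contained in every inductive invariant in $\mathcal A$. So the instance is negative iff some $J_t$ violates the safety property. ∎

Step 5 of Lemma 4.4 exploits the failure of this property. Each constraint $p\le\bar ar$ excludes the point $(1,1)$, while their least upper bound $p\le r$ contains it.

## 6 Future Work

The dimension in Theorem 4.5 depends on a universal Diophantine polynomial, and we have not tried to estimate it. It would be interesting to know up to which dimension the problem is decidable for a single loop, and whether two variables suffice in Theorem 5.3.

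Our reduction uses integrality and unbounded sets of coefficients. It says nothing about TVPI invariants of a single loop over the rationals. Nor does it apply to octagons or other fixed linear templates, for which the Monniaux problem of affine programs is decidable in Presburger arithmetic (see [8]). A natural question is to characterize the sets of slopes $S$ for which the problem is decidable in the corresponding domain of constraints $x_i\le sx_j$.

## References

1. M. Blondin, A. Finkel, P. McKenzie. Well behaved transition systems. *Logical Methods in Computer Science* 13(3), 2017.
2. P. Cousot, R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. *POPL*, 1977.
3. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. *J. ACM* 72(2), 2025. arXiv:1907.08257.
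4. J. Fulara, K. Durnoga, K. Jakubczyk, A. Schubert. Relational abstract domain of weighted hexagons. *Electronic Notes in Theoretical Computer Science* 267(1), 2010.
5. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16(2), 1966.
6. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
7. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56(4), 2019. arXiv:1709.04382.
8. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
9. O. Padon, N. Immerman, S. Shoham, A. Karbyshev, M. Sagiv. Decidability of inferring inductive invariants. *POPL*, 2016.
10. F. Ranzato. Decidability and synthesis of abstract inductive invariants. arXiv:2004.03170, 2020.
11. R. M. Robinson. Primitive recursive functions. *Bull. Amer. Math. Soc.* 53, 1947.
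12. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
13. S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.
14. A. Simon, A. King, J. M. Howe. The two variable per inequality abstract domain. *Higher-Order and Symbolic Computation* 23(1), 2010.
15. L. G. Valiant. Negation is powerless for Boolean slice functions. *SIAM J. Comput.* 15(2), 1986.
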